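# The n^{2/3} Threshold for Dependent and Rough Priors on Fixed-Partition Support Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a Poisson support boundary that is constant on $K$ known bins, with intensity scale $n$. Let $D_n(R)$ be the expected total variation distance between the posterior and its product-exponential reference, maximized over true heights in $[-R,R]$. On an equal grid with $K\le n$, we prove that $D_n(R)\gtrsim\min(1,K^{3/2}/n)$ for every prior giving mass at least $e^{-O(K)}$ to a fixed cube, provided $R$ exceeds an explicit constant. Neither independence nor a density is assumed. A matching upper bound, with the optimal constant at the critical scale, holds for dependent priors under a one-sided coordinatewise log-Lipschitz condition. For i.i.d. heights with a fixed law of full support, we give a necessary and sufficient condition for $D_n(R)\to0$ for all $R$, on arbitrary partitions. For $0<\beta\le1$, this convergence holds throughout $K=o(n^{2\beta/(2\beta+1)})$ on equal grids exactly when the law has a positive, locally $\beta$-Hölder density. We also find the asymptotic distance for positive continuous densities that are nonconstant on $[-R,R]$, when all bin intensities diverge. Earlier work proved sufficiency of $K=o(n^{2/3})$ for locally log-Lipschitz product priors, and sharpness for the Laplace prior.

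## 1 Model, earlier work and main results

Divide $[0,1]$ into known intervals $I_1,\dots,I_K$ of lengths $\Delta_j>0$. The data are a Poisson process on $[0,1]\times\mathbb R$ with intensity $(u,y)\mapsto n\mathbf 1\{y\ge f_a(u)\}$, where $f_a=\sum_ja_j\mathbf 1_{I_j}$. The real parameter $n$ tends to infinity, and the partition may depend on it. Put

$$r_j=n\Delta_j,\qquad S_n=\sum_jr_j^{-2},\qquad \|r\|^2=\sum_jr_j^2,\qquad H_R=[-R,R]^K .$$

Let $m_j$ be the lowest ordinate observed over $I_j$. If the true height vector is $x$, the excesses $T_j=r_j(m_j-x_j)$ are independent $\mathrm{Exp}(1)$ variables. The likelihood is proportional to

$$q_m(a)=\prod_jr_je^{-r_j(m_j-a_j)}\mathbf 1\{a_j\le m_j\}.$$

As a function of $a$, this is the density of the reference law $Q_m$, under which the deficits $Y_j=r_j(m_j-a_j)$ are independent $\mathrm{Exp}(1)$. A prior $\Pi$ on $\mathbb R^K$ has predictive density $p(m)=\int q_m\,d\Pi$ and posterior $\Pi_m=q_m\Pi/p(m)$. Our object is

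$$D_n(R)=\sup_{x\in H_R}\mathbb E_x\,d_{\rm TV}(\Pi_m,Q_m),\qquad R>0,$$

where $d_{\rm TV}$ takes values in $[0,1]$ and is set to one if $p(m)=0$. We write $\Psi(s)=2\Phi(s/2)-1$, with $\Phi$ the standard normal distribution function.

Reiß and Schmidt-Hieber [2, Supplement, Theorem C.1] proved $D_n(R)\to0$ for product priors with a positive $\beta$-Hölder density. Their range on equal grids is $K=o((n/\log n)^{\beta/(\beta+1)})$. Ferudun [1, Theorem 1] showed that $S_n\to0$ suffices for a fixed product prior with locally Lipschitz log-density. On equal grids this means $K=o(n^{2/3})$. He proved sharpness by an explicit computation for the Laplace prior [1, Theorem 5]. His note makes no necessity claim for other priors and does not treat shared hyperparameters.

Our first theorem shows that neither direction of the threshold requires independence. For $0<\beta\le1$, let $\omega(t)=\max(t,t^\beta)$, an increasing subadditive function.

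**Theorem 1.** *The prior $\Pi$ may depend on $n$ and on the partition.*

*(a) Fix $R'>R$, $L>0$ and $\beta\in(0,1]$. Suppose $\Pi$ has a density $\pi$, positive and finite on $H_{R'}$, with*

$$\pi(a)\le\pi(z)\exp\Big\{L\sum_j\omega(|a_j-z_j|)\Big\}\qquad(z\in H_{R'},\ a\in\mathbb R^K).\tag{1}$$

*Then $D_n(R)\le C(\sum_jr_j^{-2\beta})^{1/2}$, where $C$ depends only on $L$, $\beta$ and $R'-R$. If $\beta=1$ and $r_{\min}\to\infty$, then*

$$D_n(R)\le\Psi(L\sqrt{S_n})+o(1).\tag{2}$$

*(b) Let $r_{\min}\ge1$, and let $\Pi$ be any Borel probability measure with*

$$\Pi(H_B)\ge\kappa^K\tag{3}$$

*for some $B>0$ and $\kappa\in(0,1]$. Then, for every $R\ge e^7(B+2)/\kappa$,*

$$D_n(R)\ge\frac1{1080R}\min\Big\{1,\frac K{\|r\|}\Big\}.$$

On an equal grid, $K/\|r\|=\sqrt{S_n}=K^{3/2}/n$. When both parts apply with $\beta=1$ and fixed constants, we therefore obtain

$$D_n(R)\asymp\min(1,K^{3/2}/n)\qquad(K\le n).$$

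The Laplace prior attains (2), by Theorem 10 below.

Condition (1) is preserved by mixing densities with common constants, so it allows shared hyperparameters. With $\beta=1$, it holds for random walks whose initial and increment densities are fixed and have Lipschitz logarithms. By the tangent inequality, it also holds for differentiable log-concave priors with $|\partial_j\log\pi|\le L$ on $H_{R'}$. These include centred Gaussian priors whose precision matrices have bounded absolute row sums. One example is the hierarchy $a_j\mid\mu\sim N(\mu,1)$, $\mu\sim N(0,1)$.

Condition (3) holds with fixed constants for every fixed mixture of i.i.d. priors, by Jensen's inequality. It holds for random walks with fixed positive continuous initial and increment densities. It also holds for centred Gaussian priors with bounded coordinate variances, by Šidák's inequality $\Pi(H_B)\ge\prod_j\Pi(|a_j|\le B)$ [12].

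For i.i.d. heights there is a complete criterion. Let $G$ be a probability measure on $\mathbb R$ with full support, and let $g$ be the density of its absolutely continuous part. For a bounded interval $J$, define

$$\eta(J)=1-\frac{(\int_J\sqrt g)^2}{|J|\,G(J)},\qquad w_R(\delta)=\sup_{|x|\le R}\eta((x-\delta,x]),\qquad W_n(R)=\sum_jw_R(1/r_j).$$

Then $0\le\eta(J)\le1$, and $\eta(J)=0$ exactly when $G$ is a multiple of Lebesgue measure on $J$. In that case we call $G$ *flat* on $J$. A probability measure cannot be flat on $(-R,R]$ for arbitrarily large $R$.

**Theorem 2.** *Let $\Pi=G^{\otimes K}$, where $G$ is fixed, has full support and is not flat on $(-R,R]$. There are $c,C>0$, depending only on $G$ and $R$, such that for every $n$ and every partition,*

$$1-e^{-W_n(R)/(4e)}\le D_n(R)\le C\,W_n(R+1)^{1/2},\qquad W_n(R)\ge c\sum_j\min(1,r_j^{-2}).$$

*Consequently, for any fixed $G$ of full support, $D_n(R)\to0$ for every $R$ if and only if $W_n(R)\to0$ for every $R$. Either condition forces $S_n\to0$.*

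**Corollary 3.** *Let $\Pi=G^{\otimes K}$ with $G$ fixed and of full support, and let $0<\beta\le1$. The following are equivalent.*

*(i) $G$ has a positive, locally $\beta$-Hölder density.*

*(ii) $D_n(R)\to0$ for every $R$ whenever $\sum_jr_j^{-2\beta}\to0$.*

*(iii) $D_n(R)\to0$ for every $R$ whenever the bins are equal and $K=o(n^{2\beta/(2\beta+1)})$.*

The main theorem of [1] is the implication (i)⇒(ii) for $\beta=1$. Thus its regularity assumption is necessary for its conclusion, and its rate condition is necessary for each prior it covers.

From [1] we take two ideas: adding squared coordinate errors, and localizing through an auxiliary prior. Other borrowed tools are credited where they are used. For critical dimensions in regular models, see [4]. Below, $c$ and $C$ denote positive constants that may change between occurrences.

## 2 A martingale tilt estimate

We use the affinity $A(P,Q)=\int\sqrt{dP\,dQ}$. It is multiplicative over products and satisfies

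$$1-A\le d_{\rm TV}\le\sqrt{1-A^2}.\tag{4}$$

We also use that $\Psi$ is Lipschitz and that $\sup_{s\ge0}|\Psi(ts)-\Psi(s)|\to0$ as $t\to1$.

The first lemma is an application of Lindeberg's replacement method. A related Gaussian comparison underlies the composition limit theorems of Dong, Roth and Su [7].

**Lemma 4.** *Let $\xi_j>-1$, $1\le j\le K$, be martingale differences. Suppose that, for constants $0\le s_j\le\gamma\le1$,*

$$\mathbb E(\xi_j^2\mid\mathcal F_{j-1})\le s_j^2,\qquad \mathbb E(|\xi_j|^3\mid\mathcal F_{j-1})\le\gamma s_j^2 .$$

*Put $M_k=\prod_{j\le k}(1+\xi_j)$ and $\sigma^2=\sum_js_j^2$. Then*

$$\mathbb E(1-M_K)_+\le\Psi(\sigma)+\rho(\gamma),$$

*where $\rho$ is a universal function tending to zero at zero. If the conditional variances equal $s_j^2$, then also $\mathbb E(1-M_K)_+\ge\Psi(\sigma)-\rho(\gamma)$.*

*Proof.* Fix $0<\varepsilon<1/2$. Mollify $(1-x)_+$ to obtain a smooth convex $\varphi$, within $\varepsilon$ of it and vanishing for $x\ge3/2$. With independent standard normal $Z_j$, put

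$$\zeta_j=e^{s_jZ_j-s_j^2/2},\qquad u_j(x)=\mathbb E\,\varphi\Big(x\prod_{i>j}\zeta_i\Big).$$

Each $u_j$ is convex, and $|x^ku_j^{(k)}(x)|\le C_\varepsilon$ for $x>0$ and $0\le k\le3$. Hence

$$\big|u_j(x(1+t))-u_j(x)-xu_j'(x)t-\tfrac12x^2u_j''(x)t^2\big|\le C_\varepsilon|t|^3\qquad(t>-1).$$

For $t\ge-1/2$ this is Taylor's formula. For smaller $t$, every term on the left is bounded.

Apply this at $x=M_{j-1}$, once with $t=\xi_j$ and once with $t=\zeta_j-1$. The latter has mean zero, variance $s_j^2+O(s_j^4)$ and third absolute moment $O(s_j^3)$. Since $u_{j-1}(x)=\mathbb Eu_j(x\zeta_j)$ and $u_j''\ge0$,

$$\mathbb Eu_j(M_j)-\mathbb Eu_{j-1}(M_{j-1})\le C_\varepsilon\gamma s_j^2 .$$

In the equality case this bound holds in absolute value. Sum over $j$ and use $\mathbb E(1-e^{\sigma Z_1-\sigma^2/2})_+=\Psi(\sigma)$. Both assertions follow with error $2\varepsilon+C_\varepsilon\gamma\sigma^2$.

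Fix $\sigma_0>0$. If $\sigma>\sigma_0$, the upper bound is trivial with error $1-\Psi(\sigma_0)$. For the lower bound, take the first $k$ with $\sum_{j\le k}s_j^2\ge\sigma_0^2$. Jensen's inequality gives $\mathbb E(1-M_K)_+\ge\mathbb E(1-M_k)_+$, and the preceding estimate applies to $M_k$. In all cases the error is at most

$$2\varepsilon+C_\varepsilon\gamma(\sigma_0^2+1)+1-\Psi(\sigma_0).$$

Let $\rho(\gamma)$ be its infimum over $\varepsilon$ and $\sigma_0$. $\square$

**Lemma 5.** *Let $Q=\mathrm{Exp}(1)^{\otimes K}$ and $dP\propto e^F dQ$, where*

$$|F(y)-F(y')|\le\sum_j\varepsilon_j\,\omega(|y_j-y_j'|),\qquad \varepsilon_*=\max_j\varepsilon_j\le1/8 .$$

*Put $\sigma^2=\sum_j\varepsilon_j^2$. Then $d_{\rm TV}(P,Q)\le C\sigma$ with $C$ absolute, and $P(Y_j>t)\le2e^{-t/2}$ for $t\ge0$. If $\beta=1$, then $d_{\rm TV}(P,Q)\le\Psi(\sigma)+o(1)$ as $\varepsilon_*\to0$, uniformly in $K$ and $F$.*

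*Proof.* Write $dP/dQ=\prod_jh_j$, where

$$h_j=\frac{\mathbb E_Q(e^F\mid Y_1,\dots,Y_j)}{\mathbb E_Q(e^F\mid Y_1,\dots,Y_{j-1})}.$$

Fix the first $j-1$ coordinates. Integrating out the later ones preserves the bound

$$|\log h_j(y)-\log h_j(y')|\le\varepsilon_j\omega(|y-y'|).$$

Since $\omega(y)\le1+y$ and $\int_0^\infty h_j(y)e^{-y}dy=1$, we get $|\log h_j(0)|\le3\varepsilon_j$. Thus

$$|\log h_j(y)|\le\varepsilon_j(4+y).\tag{5}$$

Integrating $h_j(y)e^{-y}$ over $(t,\infty)$ gives the tail bound. By (5), we also have $\int|h_j-1|^ke^{-y}dy\le C\varepsilon_j^k$ for $k=2,3$.

The inequality $h\log h\le h(h-1)$ bounds each conditional relative entropy by $C\varepsilon_j^2$. The chain rule and Pinsker's inequality now give $d_{\rm TV}(P,Q)\le C\sigma$.

Let $\beta=1$, and let $Y,Y'$ be independent $\mathrm{Exp}(1)$. The conditional variance of $h_j$ under $Q$ is

$$\tfrac12\mathbb E(h_j(Y)-h_j(Y'))^2\le\tfrac12\varepsilon_j^2\,\mathbb E\big[(Y-Y')^2e^{2\varepsilon_j(4+Y+Y')}\big]\le\varepsilon_j^2(1+C\varepsilon_*).$$

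Apply Lemma 4 under $Q$, with $\xi_j=h_j-1$, with $s_j^2$ equal to the last bound, and with $\gamma$ a constant multiple of $\varepsilon_*$. $\square$

## 3 Localization for dependent priors

*Proof of Theorem 1(a).* We may assume $r_j\ge1$ and $\varepsilon_j:=Lr_j^{-\beta}\le1/8$ for all $j$. Otherwise $\sum_jr_j^{-2\beta}$ is bounded below, and the first assertion holds for large $C$.

Use McShane's extension [8],

$$\tilde F(a)=\inf_{z\in H_{R'}}\Big\{\log\pi(z)+L\sum_j\omega(|a_j-z_j|)\Big\}.$$

By (1), $e^{\tilde F}\ge\pi$ everywhere, with equality on $H_{R'}$. Subadditivity gives $|\tilde F(a)-\tilde F(a')|\le L\sum_j\omega(|a_j-a'_j|)$ on all of $\mathbb R^K$. Let $\tilde\Pi_m\propto e^{\tilde F}Q_m$. Since $L\omega(t/r_j)\le\varepsilon_j\omega(t)$, Lemma 5 applies to $\tilde\Pi_m$ in the coordinates $Y_j$.

Put $d=R'-R$. Outside an event of probability at most $\sum_je^{-dr_j}$, every $m_j$ lies in $[-R,R']$. For such data, $\Pi_m$ and $\tilde\Pi_m$ have the same conditional law on $H_{R'}$. Moreover $\Pi_m(H_{R'})\ge\tilde\Pi_m(H_{R'})$, because $\pi\le e^{\tilde F}$. Leaving the cube requires $Y_j>dr_j$ for some $j$, so

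$$d_{\rm TV}(\Pi_m,\tilde\Pi_m)\le\tilde\Pi_m(H_{R'}^c)\le2\sum_je^{-dr_j/2}.$$

It follows that

$$D_n(R)\le\sup_md_{\rm TV}(\tilde\Pi_m,Q_m)+3\sum_je^{-dr_j/2}.\tag{6}$$

Lemma 5, the inequality $e^{-dr/2}\le Cr^{-2\beta}$ and the bound $D_n(R)\le1$ prove the first assertion.

For (2), it suffices to treat subsequences on which $S_n$ is bounded or tends to infinity. In the second case $\Psi(L\sqrt{S_n})\to1$. In the first, the sum in (6) is at most $S_n\sup_{r\ge r_{\min}}r^2e^{-dr/2}\to0$, and the last part of Lemma 5 applies. $\square$

## 4 Product priors and mean oscillation

The quantity $\eta$ is a normalized mean oscillation. The overlapping-interval argument below adapts the method of Campanato and Meyers [9, 10] to measures. Korey [11] studies the related connection between nearly flat weights and mean oscillation.

Let $G_s$ be the singular part of $G$. For $t\ge0$, define the measure

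$$\nu_t(da)=(t\sqrt{g(a)}-1)^2da+t^2G_s(da).$$

The quadratic $t\mapsto\nu_t(J)$ is minimized at $t_J=\int_J\sqrt g\,/\,G(J)$, and

$$\nu_{t_J}(J)=\eta(J)|J|,\qquad t_J^2\,G(J)=(1-\eta(J))|J|.\tag{7}$$

**Lemma 6.** *Let $0\le w\le1/576$.*

*(a) If $\eta(J),\eta(J')\le w$ and $|J\cap J'|\ge\frac12\max(|J|,|J'|)$, then $|\log(t_J/t_{J'})|\le3\sqrt w$.*

*(b) Suppose $\eta((z-\delta,z])\le w$ for all $z\in[x-(N-1)\delta,x]$. Put $J_k=(x-(k+1)\delta,x-k\delta]$ and $t=t_{J_0}$. Then, for $0\le k<N$,*

$$t^2G(J_k)\le\delta e^{12k\sqrt w},\qquad\nu_t(J_k)\le\delta w(1+6k)^2e^{12k\sqrt w}.$$

*Proof.* Let $s$ be the average of $\sqrt g$ over $J\cap J'$. By Cauchy–Schwarz and (7), both $t_Js$ and $t_{J'}s$ lie within $\sqrt{2w}$ of one. Part (a) follows from

$$\log\frac{1+\sqrt{2w}}{1-\sqrt{2w}}\le\frac{2\sqrt{2w}}{1-2w}\le3\sqrt w .$$

For (b), pass from $J_0$ to $J_k$ by $2k$ shifts of length $\delta/2$. The ratio $v=t/t_{J_k}$ then satisfies $|\log v|\le6k\sqrt w$. With (7), this gives the first inequality.

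The number $\nu_t(J)^{1/2}$ is the $L^2$ distance on $J$ between $t\sqrt{dG}$ and $\sqrt{da}$, computed with any dominating measure. The triangle inequality therefore gives

$$\nu_t(J_k)^{1/2}\le v\sqrt{w\delta}+|v-1|\sqrt\delta\le\sqrt{w\delta}\,(1+6k)e^{6k\sqrt w}.\qquad\square$$

**Lemma 7.** *If $G$ is not flat on $(-R,R]$, there is $c>0$ such that $w_R(\delta)\ge c\min(1,\delta^2)$ for all $\delta>0$.*

*Proof.* Suppose $w_R(\delta)/\min(1,\delta^2)\to0$ along a sequence. Since $\sqrt g\in L^2$, we have $\int_{R-\delta}^R\sqrt g=o(\sqrt\delta)$ as $\delta\to\infty$. Hence $w_R(\delta)\to1$ in that limit, and the sequence must be bounded.

Apply Lemma 6(b) with $x=R$, $w=w_R(\delta)$ and $N=\lceil2R/\delta\rceil$. Along the sequence, $N\delta$ is bounded and $N\sqrt w\to0$. Therefore

$$2R\,\eta((-R,R])\le\nu_t((-R,R])\le36\,(N\delta)\,N^2w\,e^{12N\sqrt w}\to0 .$$

This makes $G$ flat on $(-R,R]$, a contradiction. $\square$

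*Proof of Theorem 2.* Lemma 7 gives the bound on $W_n(R)$.

Consider one bin with rate $r=1/\delta$ and true height $x\in[-R,R]$. Let $b_r(m)$ be one minus the squared affinity between its posterior and its reference. Minimizing a quadratic shows that

$$b_r(m)=\min_{t\ge0}\int_{(-\infty,m]}re^{r(a-m)}\,\nu_t(da).\tag{8}$$

For the lower bound, restrict the integral to $J=(x-\delta,x]$. Since $m\ge x$, (7) gives $b_r(m)\ge e^{-1-r(m-x)}\eta(J)$. Hence $\mathbb E_xb_r(m)\ge\eta(J)/(2e)$. Returning to $K$ bins, (4) and independence give

$$\mathbb E_xd_{\rm TV}(\Pi_m,Q_m)\ge1-\prod_j\mathbb E_x\sqrt{1-b_{r_j}(m_j)}\ge1-\exp\Big\{-\frac12\sum_j\mathbb E_xb_{r_j}(m_j)\Big\}.$$

Taking the supremum over each $x_j$ proves the lower bound.

For the upper bound, consider one bin with $m\in[-R,R+1]$, and put $w=w_{R+1}(\delta)$. If $w>1/576$, then $b_r(m)\le576w$. Otherwise apply Lemma 6(b) with right endpoint $m$ and $N=\lceil r\rceil$. This is allowed because $(N-1)\delta<1$. Insert the resulting $t$ in (8). The intervals $J_0,\dots,J_{N-1}$ contribute at most

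$$w\sum_{k\ge0}(1+6k)^2e^{-k/2}\le Cw .$$

Their union contains $(m-1,m]$. By full support, the $G$-mass of that interval is bounded below uniformly over $m\in[-R,R+1]$. Summing the first inequality of Lemma 6(b) thus gives $t^2\le C\delta e^{r/2}$. Since $\nu_t(da)\le t^2G(da)+da$, the remaining half-line contributes at most $re^{-r}t^2+e^{-r}\le Ce^{-r/2}$.

The event $m>R+1$ has probability at most $e^{-r}$. Consequently

$$\mathbb E_xb_r(m)\le C\{w_{R+1}(1/r)+e^{-r/2}\}\le C\,w_{R+1}(1/r),$$

where the last step uses Lemma 7. By (4), $d_{\rm TV}(\Pi_m,Q_m)^2\le\sum_jb_{r_j}(m_j)$, and Jensen's inequality gives the upper bound.

The final assertions follow because $D_n$ and $W_n$ increase with $R$, and $G$ is not flat on $(-R,R]$ for large $R$. $\square$

*Proof of Corollary 3.* Under (i), $\eta(J)$ is the variance of $\sqrt g$ under the uniform law on $J$, divided by the average of $g$. Thus

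$$w_R(\delta)=O(\delta^{2\beta})\quad\text{as }\delta\downarrow0,\quad\text{for every }R.\tag{9}$$

Theorem 2 gives (ii), and (iii) is a special case of (ii).

Assume (iii). If (9) fails, there are $R$ and $\delta_i\to0$ with $w_R(\delta_i)/\delta_i^{2\beta}\to\infty$. Enlarge $R$ so that Theorem 2 applies. Take $K_i=\lceil1/w_R(\delta_i)\rceil$ equal bins at $n_i=K_i/\delta_i$, along a subsequence on which $n_i$ increases. Take one bin for all other $n$. Then $K_i\delta_i^{2\beta}\to0$, which is the rate condition in (iii). But $W_{n_i}(R)\ge1$, contradicting Theorem 2. So (9) holds.

Put $\ell_\delta(x)=\log t_{(x-\delta,x]}$. For small $\delta$ and bounded $x$, Lemma 6(a) gives

$$|\ell_\delta(x)-\ell_{\delta'}(x)|\le C\delta^\beta\qquad(\delta/2\le\delta'\le\delta).$$

Summation over dyadic scales yields a finite limit $\ell$ with $|\ell_\delta-\ell|\le C\delta^\beta$ locally uniformly. Applying Lemma 6(a) at nearby points $x,x'$, with $\delta=2|x-x'|$, shows that $\ell$ is locally $\beta$-Hölder.

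By (7), $G((x-\delta,x])/\delta\to e^{-2\ell(x)}$ locally uniformly. The left side is the density of $G$ convolved with the uniform law on $[0,\delta]$, and these convolutions converge weakly to $G$. Hence $G$ has density $e^{-2\ell}$, proving (i). $\square$

## 5 Credible intervals for the integral

The upper bounds of Theorems 1 and 2 used only two properties of the data:

$$m_j\ge-R,\qquad \mathbb P(m_j>R+t)\le e^{-r_jt}\quad(t\ge0).$$

They therefore hold uniformly over all measurable true boundaries with $|f_0|\le R$, even though the posterior is computed from the step-function model. This gives coverage for some misspecified boundaries. Put $\theta=\sum_j\Delta_ja_j$, $\hat\theta=\sum_j\Delta_jm_j$ and $\theta_0=\int f_0$.

**Corollary 8.** *Take equal bins with $K\to\infty$ and $K=o(n^{2\beta/(2\beta+1)})$. Let the prior satisfy the assumptions of Theorem 1(a) or of Corollary 3(i). Let $h_n=o(K^{3/4}/n)$ and fix $\alpha\in(0,1)$. Then the equal-tailed credible interval for $\theta$ of level $1-\alpha$ covers $\theta_0$ with probability tending to $1-\alpha$. The convergence is uniform over measurable $f_0$ with $|f_0|\le R$ and oscillation at most $h_n$ on each bin.*

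*Proof.* Write $r=n/K$. The integrated intensities $T_j=n\int_{I_j}(m_j-f_0)_+$ are independent $\mathrm{Exp}(1)$, and

$$n(\hat\theta-\theta_0)=\sum_jT_j-\sum_jB_j,\qquad B_j=n\int_{I_j}(f_0-m_j)_+ .$$

We have $0\le B_j\le rh_n$. Also $B_j>0$ implies $m_j<\sup_{I_j}f_0$, and hence $T_j\le rh_n$. Thus $\mathbb E\sum_jB_j\le K(rh_n)^2=o(\sqrt K)$. It follows that $\{n(\hat\theta-\theta_0)-K\}/\sqrt K$ converges in law to $N(0,1)$, uniformly in $f_0$.

Under $Q_m$, the variable $\{n(\hat\theta-\theta)-K\}/\sqrt K$ is a standardized $\mathrm{Gamma}(K,1)$ variable. The total variation bounds show that its posterior quantiles converge to the standard normal quantiles in probability, uniformly in $f_0$. Slutsky's lemma completes the proof. $\square$

For $\beta=1$ and boundaries with a bounded Lipschitz constant, the corollary applies when $n^{4/7}\ll K\ll n^{2/3}$. The exponent $4/7$ comes from the negative result of Reiß and Schmidt-Hieber [3, Theorem 4.4]. For $f_0(u)=u$ and a uniform prior, they show that the corresponding normal interval has vanishing coverage if $K\to\infty$ and $K=o(n^{4/7})$.

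## 6 A lower bound without independence or smoothness

The proof of Theorem 1(b) has three steps. If $D_n(R)$ is small, the log-prior is nearly constant with high probability around each true vector. These constants vary slowly with the vector. But (3) forces them to change by at least $K$ across $H_R$.

The first step needs a dimension-free inequality. It combines the Poincaré inequality for the exponential law [6] with Witsenhausen's tensorization of maximal correlation [5]. The principle that nearly equal functions of two such correlated sequences must be nearly constant also comes from [5].

**Lemma 9.** *Let $T,Y$ be independent with law $\mathrm{Exp}(1)^{\otimes K}$. For bounded measurable $f:\mathbb R^K\to\mathbb R$,*

$$\operatorname{Var}f(T-Y)\le9\,\mathbb E\operatorname{Var}(f(T-Y)\mid T).$$

*Proof.* First let $K=1$. Put $\varphi(t)=\mathbb Ef(t-Y)$ and $v(t)=\operatorname{Var}f(t-Y)$. Both functions are bounded and Lipschitz. Differentiating $\varphi(t)=e^{-t}\int_{-\infty}^tf(u)e^udu$, and the same formula for $f^2$, gives

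$$\varphi'=f-\varphi,\qquad v'=(\varphi')^2-v\quad\text{almost everywhere}.$$

Integration by parts against $e^{-t}$ on $[0,\infty)$ yields $\mathbb E\varphi'(T)^2=2\mathbb Ev(T)-v(0)$. For $\chi=\varphi-\varphi(0)$, it also yields $\mathbb E\chi(T)^2=2\mathbb E[\chi(T)\varphi'(T)]$. By Cauchy–Schwarz,

$$\operatorname{Var}\varphi(T)\le\mathbb E\chi(T)^2\le4\mathbb E\varphi'(T)^2\le8\mathbb Ev(T).$$

Now $\operatorname{Var}f(T-Y)=\operatorname{Var}\varphi(T)+\mathbb Ev(T)$. So the operator $f\mapsto\varphi$ fixes constants and maps centred functions to centred functions with $L^2$ norm at most $\sqrt{8/9}$.

For general $K$, split each coordinate space into constants and centred functions. The tensor power of the operator respects the resulting orthogonal decompositions. Its norm on every nonconstant summand is at most $\sqrt{8/9}$. Hence

$$\operatorname{Var}\mathbb E(f(T-Y)\mid T)\le\tfrac89\operatorname{Var}f(T-Y),$$

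which is the assertion. $\square$

*Proof of Theorem 1(b).* Write $D=D_n(R)$. We may assume $D<1/360$. Let $\pi$ be a finite Borel density of the absolutely continuous part of $\Pi$.

*Step 1: local constancy.* Fix $x\in H_R$. Draw $m$ under the truth $x$, and then draw $a$ from $Q_m$. Then $a_j=x_j+(T_j-Y_j)/r_j$. The law $\Lambda_x$ of $a$ has density $\lambda(a-x)$, where

$$\lambda(u)=\prod_j\frac{r_j}2e^{-r_j|u_j|}.$$

Set $Z=\log\pi(a)$ and $Z'=\log p(m)$. Read $|Z-Z'|$ as infinite if either variable equals $-\infty$.

When $p(m)>0$, the absolutely continuous part of $\Pi_m$ has density $\pi/p(m)$ relative to $Q_m$. Hence $\int|\pi/p(m)-1|\,dQ_m\le2d_{\rm TV}(\Pi_m,Q_m)$. We have $\min(|\log z|,2)\le\frac52|z-1|$ for $z\ge0$. Together with our convention for $p(m)=0$, this gives

$$\mathbb E\min(|Z-Z'|,2)\le5D.\tag{10}$$

In particular, $Z$ has a finite median $\mu(x)$.

Apply Lemma 9 to $\mathbf 1\{Z>t\}$, which is a function of $T-Y$. Since $Z'$ is a function of $T$,

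$$\mathbb P(Z>t)\,\mathbb P(Z\le t)\le9\,\mathbb E\big(\mathbf 1\{Z>t\}-\mathbf 1\{Z'>t\}\big)^2 .$$

The second factor on the left is at least $1/2$ for $t>\mu(x)$, and the first is at least $1/2$ for $t<\mu(x)$. Integrating over $|t-\mu(x)|<1$ and using (10), we obtain

$$\int\min(|\log\pi-\mu(x)|,1)\,d\Lambda_x\le90D.\tag{11}$$

*Step 2: slow variation.* Two standard Laplace laws with centres at distance $t$ have affinity $(1+t/2)e^{-t/2}\ge e^{-t^2/8}$. Suppose $x,x'\in H_R$ and $\sum_jr_j^2(x_j-x_j')^2\le1$. By (4),

$$d_{\rm TV}(\Lambda_x,\Lambda_{x'})\le\sqrt{1-e^{-1/4}}\le\tfrac12 .$$

The measure $\Lambda_x\wedge\Lambda_{x'}$ therefore has mass at least $1/2$. Integrate the triangle inequality against it and use (11) twice. This gives

$$\min(|\mu(x)-\mu(x')|,1)\le360D<1 .$$

Any segment in $H_R$ can be divided into at most $\lceil2R\|r\|\rceil\le3R\|r\|$ such steps. Thus

$$|\mu(x)-\mu(x')|\le1080R\|r\|D\qquad(x,x'\in H_R).\tag{12}$$

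*Step 3: a low point and a high point.* The definition of a median gives $e^{\mu(x)}\le2(\pi*\lambda)(x)$. Since $\pi*\lambda$ has integral at most one, some $x^-\in H_R$ satisfies

$$\mu(x^-)\le\log2-K\log(2R).\tag{13}$$

Next draw the true vector from $\Pi(\cdot\mid H_B)$. The resulting density $p_B$ of $m$ satisfies $p\ge\kappa^Kp_B$. Consider the simplex

$$\Sigma=\Big\{m:\ m_j\ge-B\text{ for all }j,\ \ \sum_j(m_j+B)\le(2B+4)K\Big\}.$$

Its volume is $|\Sigma|=((2B+4)K)^K/K!\le(2e(B+2))^K$. Since $r_j\ge1$, Markov's inequality gives

$$\mathbb P(m\notin\Sigma)\le\mathbb P\Big(\sum_jT_j>4K\Big)\le\tfrac14 .$$

The part of $\Sigma$ on which $p_B<1/(4|\Sigma|)$ also has probability at most $1/4$. By averaging, there is a true vector $x^+\in H_B\subset H_R$ under which $p(m)\ge\kappa^K/(4|\Sigma|)$ with probability at least $1/2$.

Under this truth, (10) and (11) give $|Z'-\mu(x^+)|\le2$ outside an event of probability at most $95D<1/2$. The two events intersect, so

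$$\mu(x^+)\ge K\log\frac{\kappa}{2e(B+2)}-\log4-2.\tag{14}$$

Combining (12), (13) and (14) with the assumption on $R$, we find

$$1080R\|r\|D\ge K\log\frac{\kappa R}{e(B+2)}-\log8-2\ge6K-5\ge K.\qquad\square$$

Neither the mass condition nor the requirement that $R$ be large can simply be omitted. The uniform prior on $H_{R+1}$ has $D_n(R)\le2\sum_je^{-r_j}$, which tends to zero on equal grids with $K\le n/\log n$. Uniform priors on cubes of diverging side length give this convergence for every fixed $R$, and they violate (3) for all fixed $B$ and $\kappa$.

## 7 The asymptotic distance for a continuous product prior

For a positive continuous probability density $g$ and independent $\mathrm{Exp}(1)$ variables $T,Y,Y'$, put

$$V_r(x)=\frac2{g(x)}\,\mathbb E\Big[\sqrt{g\big(x+\tfrac{T-Y}r\big)}-\sqrt{g\big(x+\tfrac{T-Y'}r\big)}\,\Big]^2 .$$

The next theorem extends the Laplace formula of [1, Theorem 5].

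**Theorem 10.** *Use the product prior with a fixed positive continuous density $g$ that is not constant on $[-R,R]$. If $r_{\min}\to\infty$, then*

$$D_n(R)=\Psi(\sigma_n)+o(1),\qquad\sigma_n^2=\sum_j\sup_{|x|\le R}V_{r_j}(x).$$

*Suppose further that $\log g$ is locally Lipschitz, with optimal constant $L(R)$ on $[-R,R]$. If $L(\cdot)$ is right-continuous at $R$, as it is whenever $g\in C^1$, then*

$$D_n(R)=\Psi\big(L(R)\sqrt{S_n}\big)+o(1).$$

*Proof.* We again argue along subsequences. Suppose first that $S_n\to\infty$. Theorem 2 gives $W_n(R)\to\infty$ and $D_n(R)\to1$. The pair $(T-Y,T-Y')$ has density $e^{u+v}/3$ on $[-1,0]^2$. Thus $V_r(x)\ge c\,\eta((x-1/r,x])$ for $r\ge1$ and $|x|\le R$. So $\sigma_n\to\infty$, and the first formula holds.

Now let $S_n$ be bounded, so that $\sum_jr_je^{-\sqrt{r_j}}\to0$. All estimates below are uniform in $j$ and in the true vector $x\in H_R$.

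Let $V_r^\circ$ be $V_r$ with the expectation restricted to $\max(T,Y,Y')\le\sqrt r$. On $[-R,R]$,

$$0\le V_r-V_r^\circ\le Cre^{-\sqrt r}.\tag{15}$$

To see this, bound the squared difference by the sum of the two values of $g$. On the event that one specified variable exceeds $\sqrt r$, each of these values still depends on an unrestricted exponential variable. Integrating over that variable gives at most $r\int g=r$.

With probability tending to one, $T_j\le\sqrt{r_j}$ for all $j$. On this event, condition the posterior and the reference on $Y_j\le\sqrt{r_j}$ for all $j$. Since $g$ is locally bounded below, the mass removed in coordinate $j$ is at most $Cr_je^{-\sqrt{r_j}}$. The distance therefore changes by $o(1)$.

Write $\mathbb E'$ for expectation under the conditioned reference. The likelihood ratio of the conditioned laws is $\prod_j(1+\xi_j)$, where the variables

$$\xi_j=\frac{g(a_j)}{\mathbb E'g(a_j)}-1$$

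are independent and centred. When $T_j\le\sqrt{r_j}$, we have $|a_j-x_j|\le r_j^{-1/2}$. Uniform continuity then gives $|\xi_j|\le\gamma_n$ for a deterministic sequence $\gamma_n\to0$.

Put $s_j^2=\mathbf 1\{T_j\le\sqrt{r_j}\}\,\mathbb E'\xi_j^2$ and $\hat\sigma^2=\sum_js_j^2$. Lemma 4, applied conditionally on the data, gives

$$\mathbb E_xd_{\rm TV}(\Pi_m,Q_m)=\mathbb E_x\Psi(\hat\sigma)+o(1).$$

The $s_j^2$ are independent and at most $\gamma_n^2$. With $\bar\sigma^2=\mathbb E_x\hat\sigma^2$, it follows that $\operatorname{Var}_x\hat\sigma^2\le\gamma_n^2\bar\sigma^2$. Hence $\mathbb E_x|\hat\sigma-\bar\sigma|\le\gamma_n$.

Write the variance of $g(a_j)$ as half the mean squared difference of two independent copies. Factor that difference into the sum and the difference of square roots. Uniform continuity gives $\mathbb E_xs_j^2=(1+o(1))V^\circ_{r_j}(x_j)$. By (15),

$$\mathbb E_xd_{\rm TV}(\Pi_m,Q_m)=\Psi\Big(\Big\{\sum_jV_{r_j}(x_j)\Big\}^{1/2}\Big)+o(1).$$

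Maximizing over each $x_j$ proves the first formula.

For the second, it suffices to show that $r^2\sup_{|x|\le R}V_r(x)\to L(R)^2$. Since $\mathbb E(Y-Y')^2=2$, we have uniformly in $|x|\le R$

$$r^2V_r^\circ(x)\le(1+o(1))\,L(R+r^{-1/2})^2 .$$

Together with (15), this gives the upper limit. At each differentiability point $x$ of $\log g$, Fatou's lemma gives $\liminf_r r^2V_r(x)\ge|(\log g)'(x)|^2$. The supremum of the right side over such points in $(-R,R)$ is $L(R)^2$. $\square$

For example, under the standard normal product prior on an equal grid with $K=o(n)$,

$$D_n(R)=2\Phi\Big(\frac{RK^{3/2}}{2n}\Big)-1+o(1).$$

Our results concern known partitions and the worst case over bounded heights. Convergence at a particular true vector can hold in a wider range. For dependent priors, the bounds of Theorem 1 with $\beta=1$ match when the bin widths are comparable, but they need not match for very unequal widths. The criterion for arbitrary partitions is proved here only for i.i.d. heights. The numerical constants in Theorem 1(b) have not been optimized.
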